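# Group Testing with a Typical Feedback: A Sharp Product Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized Group Testing framework of Klonowski, Kowalski and Pająk, a hidden set of at most $k$ out of $n$ elements is learned from non-adaptive queries. Each query is answered by a feedback function that reads at most $\alpha$ elements and outputs $\beta$ bits. Earlier work analyzes particular feedbacks. We ask how good a typical one is.

Assume that $k^2/\alpha\le n^{1-\gamma}$ for a constant $\gamma>0$, that $\omega(\log^4 n)\le\alpha\le k/2$, and that $\beta=o(\alpha)$. We prove that almost all feedbacks for which the problem is solvable have query complexity
$$(1+o(1))\,\frac{k^2\log_2(n/k)}{\alpha\beta},$$
under both the Honest and the Malicious Adversary. A single query sequence attains this bound for almost all feedbacks, and the lower bound holds even for sequences tailored to the feedback. It can exceed the previously known lower bounds by a polynomial factor.

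In the same range, feedbacks that beat this law are fragile. If each value of any such feedback on a set of at least two elements is redrawn with probability $\eta$, then with high probability the lower bound holds again, with $\beta+\log_2(1/\eta)$ in place of $\beta$.

## 1 Introduction

Group Testing, which goes back to Dorfman [7], asks us to identify a hidden set $K$ of at most $k$ elements in a universe $N$ of size $n$. We choose queries $Q\subseteq N$ in advance and receive some information about each intersection $Q\cap K$. Klonowski, Kowalski and Pająk [13] model this information by a known feedback function with two parameters.

- *Capacity* $\alpha$: the feedback is defined only on sets of at most $\alpha$ elements. If the intersection is larger, an adversary supplies the input.
- *Expressiveness* $\beta$: the feedback outputs $\beta$ bits.

For $\alpha>18\log k$ and $\beta\le\alpha$, they construct a feedback with query complexity $O\big(\frac{k^2}{\alpha\beta}\log^2 n\big)$. They interpret this bound as a product of a congestion factor $k/\alpha$ and an information factor of about $k\log(n/k)/\beta$.

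Their lower bound, $\Omega(k^2/(\alpha^2\log k))$, does not have this form, and particular feedbacks fall on both sides of the product. Reporting the two smallest elements in order requires $\Omega(\min\{n,k^2\})$ queries [13]. Counting the elements up to $\alpha$ requires only $(k^2/\alpha^2+k)\operatorname{polylog} n$ queries [14].

Each of these feedbacks has a special structure, so they do not tell us what capacity and expressiveness provide by themselves. *What is the query complexity of most feedbacks with given $\alpha$ and $\beta$?* Does it depend on the adversary? Does a good feedback stay good when a few of its values are changed at random?

We answer these questions for a wide range of parameters. In this range the product of the two factors is the query complexity of almost every feedback, with leading constant 1.

**Document structure.** Section 2 gives the model and states the results. Section 3 discusses related work. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 treats perturbed feedbacks, and Section 7 lists open directions. Two routine proofs are in the appendix.

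## 2 Framework and our contribution

We write $\log$ for $\log_2$. Asymptotic statements refer to $n\to\infty$, with $1\le\alpha\le k$ and $\beta\ge1$ depending on $n$. The set $Q\cap K$ is called the *trace* of $Q$ on $K$.

**Feedbacks and adversaries.** We use the model of [13].

**Definition 1.** An *$(\alpha,\beta)$-feedback* is a function $f$ from the subsets of $N$ of size at most $\alpha$ to $\{0,1\}^\beta$. If $|Q\cap K|\le\alpha$, the answer to the query $Q$ is $f(Q\cap K)$. Otherwise the answer is $f(Y)$, where $Y$ is chosen by an adversary.

1. The *Malicious Adversary* may choose any $Y\subseteq N$ with $|Y|\le\alpha$.
2. The *Honest Adversary* may choose any $Y\subseteq Q\cap K$ with $|Y|=\alpha$.

A sequence $\mathcal Q=\langle Q_1,\dots,Q_t\rangle$ *solves* the problem if no two different sets of size at most $k$ can produce the same sequence of answers. The least such $t$ is denoted by $t_{\rm mal}(f)$ or $t_{\rm hon}(f)$, according to the adversary.

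Clearly $t_{\rm hon}(f)\le t_{\rm mal}(f)$. A query *distinguishes* $K_1$ and $K_2$ if its traces on them have size at most $\alpha$ and have different values under $f$. We call $f$ *admissible* if $f(\{x\})\ne f(\emptyset)$ for all $x\in N$.

**Proposition 1.**

(a) *If every two different sets of size at most $k$ are distinguished by some query of $\mathcal Q$, then $\mathcal Q$ solves the problem under the Malicious Adversary* [13].

(b) *Let $|K|\le k-1$ and $x\notin K$. Suppose that every query $Q\ni x$ of $\mathcal Q$ has $|Q\cap K|\ge\alpha$ or $f(Q\cap K)=f((Q\cap K)\cup\{x\})$. Then $\mathcal Q$ fails under the Honest Adversary.*

(c) *Under either adversary, a solution exists if and only if $f$ is admissible. In that case $n$ queries suffice.*

**Random feedbacks.** We consider two ways of drawing a feedback.

**Definition 2.**

1. The *uniform feedback* is a uniformly random admissible $(\alpha,\beta)$-feedback. A property holds for *almost all* admissible feedbacks if the uniform feedback has it with probability $1-o(1)$.
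2. Let $g$ be admissible and $0<\eta\le1$. The *perturbation* $g_\eta$ is obtained as follows. Independently for each $X$ with $2\le|X|\le\alpha$, with probability $\eta$ we replace $g(X)$ by a uniformly random string of $\beta$ bits.

A random feedback is *independent* if its values on sets of size at least 2 are mutually independent, and are jointly independent of its values on smaller sets. Both random feedbacks above are independent and admissible. For the uniform feedback, each value on a set of size at least 2 is uniform in $\{0,1\}^\beta$.

The feedback is drawn once, and its whole table is known before the queries are chosen. The queries must then identify every hidden set without error.

**Range of parameters.** All our theorems assume that, for a constant $\gamma\in(0,1)$,
$$\frac{k^2}{\alpha}\le n^{1-\gamma}\qquad\text{and}\qquad \frac{\alpha}{\log^4 n}\to\infty. \tag{A}$$
Implicit constants may depend on $\gamma$. We put
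$$L=\log\frac nk,\qquad \tau(b)=\frac{k^2L}{\alpha b}.$$
Since $\alpha\le k$, assumption (A) gives $k\le n^{1-\gamma}$, and hence $\gamma\log n\le L\le\log n$.

### 2.1 Technical results

**Typical feedback.** Our main result is the following.

**Theorem 1.** *Assume (A), $\alpha\le k/2$ and $\beta=o(\alpha)$. For every fixed $\varepsilon\in(0,1)$, almost all admissible $(\alpha,\beta)$-feedbacks $f$ satisfy*
$$(1-\varepsilon)\frac{k^2\log(n/k)}{\alpha\beta}\le t_{\rm hon}(f)\le t_{\rm mal}(f)\le(1+\varepsilon)\frac{k^2\log(n/k)}{\alpha\beta}.$$

The formula has a simple explanation for random queries. A query much denser than $\alpha/k$ exceeds the capacity, so an element $x$ lies in about $t\alpha/k$ useful queries. Each of them fails to tell $K$ from $K\cup\{x\}$ with probability $2^{-\beta}$. There are about $2^{kL}$ sets $K$, so we expect to need $\beta t\alpha/k\ge kL$. The difficulty is to show that no other choice of queries does better.

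The impact of the adversary on individual feedbacks is an open direction in [13]. In the range of Theorem 1, this impact is a factor $1+o(1)$ for almost every feedback.

**Upper bound.** The upper bound extends to every expressiveness.

**Theorem 2.** *Assume (A). There is a sequence of*
$$O\left(\frac{k^2\log(n/k)}{\alpha\min\{\alpha,\beta\}}\right)$$
*queries that solves the problem under the Malicious Adversary for almost all admissible $(\alpha,\beta)$-feedbacks. If $\alpha\le k/2$ and $\beta=o(\alpha)$, then $(1+\varepsilon)\tau(\beta)$ queries suffice for every fixed $\varepsilon>0$.*

For $\beta\le\alpha$, this is a factor $\log n$ below the bound proved in [13, Theorem 3] for a specially designed feedback. At $\beta=\alpha$ it matches the bound proved there for the feedback that returns the whole set.

**Lower bound.** The lower bound applies to a more general class of random feedbacks.

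**Theorem 3.** *Assume (A), fix $\varepsilon\in(0,1)$, and let $b=b(n)\ge1$. Let $f$ be an independent random $(\alpha,\beta)$-feedback with $\mathbb P[f(X)=v]\ge2^{-b}$ for all $v\in\{0,1\}^\beta$ and all $X$ with $2\le|X|\le\alpha$. Then, for large $n$,*
$$\mathbb P\big[t_{\rm hon}(f)>(1-\varepsilon)\tau(b)\big]\ge1-e^{-n^4}.$$

The adversary can hide $x$ from a query in two ways: by exceeding the capacity, or by finding a collision of $f$. A convex program decides which way to use for each query. Its solution defines a random hidden set, and Janson's inequality shows that some outcome of this set produces all the required collisions. The probability that this fails is small enough for a union bound over all query sequences.

Theorems 2 and 3 also give the order $\Theta(\tau(\beta))$ for almost all admissible feedbacks whenever (A) holds and $\beta=O(\alpha)$. This includes $\alpha=k$.

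**Perturbed feedbacks.** Our last theorem applies to every starting feedback.

**Theorem 4.** *Assume (A) and fix $\varepsilon\in(0,1)$. For every admissible $(\alpha,\beta)$-feedback $g$ and every $\eta=\eta(n)\in(0,1]$, with probability $1-o(1)$,*
$$t_{\rm hon}(g_\eta)\ge(1-\varepsilon)\frac{k^2\log(n/k)}{\alpha\,(\beta+\log(1/\eta))}.$$
*If $\beta$ and $\eta$ are constants, then with probability $1-o(1)$ both $t_{\rm hon}(g_\eta)$ and $t_{\rm mal}(g_\eta)$ are $\Theta\big(\frac{k^2}{\alpha}\log\frac nk\big)$.*

Thus, under (A), redrawing one percent of the table gives the best and the worst admissible one-bit feedbacks the same order of complexity.

| Feedback | Upper bound | Lower bound |
|---|---|---|
| Every admissible feedback | $O(k^2\log n)$, by Fact 2 | $\Omega\big(\frac{k^2}{\alpha^2\log k}\big)$ if $n>\frac{k^2\log n}{\log k}$ [13] |
| Designed feedback of [13], $\beta\le\alpha$ | $O\big(\frac{k^2}{\alpha\beta}\log^2n\big)$ [13] | as above |
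| Counting, Honest Adversary | $\big(\frac{k^2}{\alpha^2}+k\big)\operatorname{polylog}n$ [14] | $\Omega\big(\frac{k^2}{\alpha^2}+\frac{kL}{\log\alpha}\big)$ [14] |
| Almost all, $\beta=O(\alpha)$ | $O\big(\frac{k^2L}{\alpha\beta}\big)$, Thm 2 | $(1-o(1))\frac{k^2L}{\alpha\beta}$, Thm 3 |
| Almost all, $\beta=o(\alpha)$, $\alpha\le k/2$ | $(1+o(1))\frac{k^2L}{\alpha\beta}$, Thm 2 | $(1-o(1))\frac{k^2L}{\alpha\beta}$, Thm 3 |

*Table 1: Query complexity under assumption (A), with $L=\log(n/k)$.*

## 3 Motivation, previous and related work

**Feedbacks with bounded capacity.** The closest works are [13] and the study of capped counting by Kowalski and Pająk [14]. Both prove lower bounds by overfilling the queries that contain one element, and we use this idea too. Together with the counting bound $kL/\beta$, it gives lower bounds of order $k^2/\alpha^2+k/\beta$, up to logarithmic factors. For $\alpha=\sqrt k$ and $\beta=1$ this is about $k$, while Theorem 1 gives $k^{3/2}L$. To our knowledge, typical feedbacks have not been studied before.

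**Beeping model.** For $\alpha=\beta=1$, an admissible feedback under the Honest Adversary reports whether the trace is empty. This is classical Group Testing. The standard bounds are $O(k^2\log(n/k))$ [6] and, for $k<\sqrt n$, $\Omega(k^2\log n/\log k)$ [5]. Our results do not address this gap.

**General test functions and noise.** Broad classes of test functions have been studied in [4], and through separable codes for symmetric channels in [8]. There the answer depends only on counts and not on the identities of the elements. Sharp constants are known in several models that allow a small probability of error [1, 3].

In noisy Group Testing the algorithm does not know the outcome of the noise. Our perturbation is known to the algorithm, as in the smoothed analysis of Spielman and Teng [17]. Theorem 4 therefore addresses one interpretation of the question about random perturbations raised in [13].

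**Techniques.** A gap between typical and structured objects is familiar from coding theory, where typical random codes have smaller minimum distance than typical linear codes [2]. Our lower bound uses Janson's inequality [11] and adapts three known ideas. These are optimizing a quadratic form to balance weights, as in Motzkin and Straus [16]; working with a well-spread distribution on witnesses, as in [10]; and describing a set by a small greedily chosen part, as in Kleitman and Winston [12].

## 4 Upper bounds

**Basic notation and tools.** We use the following consequences of the Chernoff bounds [15, Theorem 2.3].

**Fact 1.** *Let $X$ be a sum of independent random variables with values in $[0,1]$. Let $s>0$ and $0<\delta<1$.*

(a) *If $\mathbb E X\ge(1+\delta)s$, then $\mathbb P[X\le s]\le e^{-\delta^2s/4}$.*

(b) *If $\mathbb E X\le(1-\delta)s$, then $\mathbb P[X\ge s]\le e^{-\delta^2s/2}$.*

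We also use the existence of selectors, also known as cover-free families [9].

**Fact 2.** *For every $s\le n$ there is a sequence of $O(s^2\log n)$ queries with the following property. For every $U$ with $|U|\le s$ and every $x\in U$, some query has trace $\{x\}$ on $U$.*

In Lemmas 1–3 we assume (A) and $\alpha\le k/2$, and we take $n$ large. Fix $\delta\in(0,1/100)$. Let $a=a(n)$ be bounded below by a positive constant and satisfy $a\le\gamma\delta^3\alpha/100$. Put
$$p=\frac{(1-\delta)\alpha}{k},\quad w=\frac{(1+10\delta)kL}{a},\quad t=\Big\lceil\frac wp\Big\rceil,\quad \ell=\Big\lceil\frac{10\ln n}{p}\Big\rceil,\quad h=\lceil80\ln n\rceil.$$
Then $p\le1/2$, $2w\le t\le n$, $2\ell\le k$ and $h\le\alpha$. The upper bound on $a$ gives
$$\delta w\ge\frac{100\,k\ln n}{\delta^2\alpha}\ge\ell. \tag{1}$$

### 4.1 A sequence that does not depend on the feedback

**Lemma 1.** *There is a sequence $\mathcal Q$ of $t$ queries with the following properties.*

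- (Q1) *Every element lies in at least $(1-\delta)w$ queries.*
- (Q2) *If $|D|\ge\delta k$, then fewer than $\delta w$ queries are disjoint from $D$.*
- (Q3) *If $|K|\le k$, then fewer than $\delta w$ queries have a trace on $K$ of size more than $\alpha$.*
- (Q4) *If $|K|\ge\ell$, then fewer than $\delta w$ queries have a trace on $K$ that has size at most 1 or equals the trace of an earlier query.*
- (Q5) *If $|U|\le2\ell$, then fewer than $\delta w$ queries have a trace on $U$ of size more than $h$.*

*Proof.* Put each element into each query independently with probability $p$. By Fact 1(a) and (1), property (Q1) fails with probability at most $ne^{-\delta^2w/8}=o(1)$.

By monotonicity, it suffices to check (Q2)–(Q5) on sets of size exactly $\lceil\delta k\rceil$, $k$, $\ell$ and $2\ell$, respectively. Fix a property and a set, and call a query *bad* if the property counts it. Let $j=\lceil\delta w\rceil$. Suppose each query is bad with probability at most $\theta$, conditionally on the earlier queries. Then at least $j$ queries are bad with probability at most $\binom tj\theta^j\le(n\theta)^j$.

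For (Q2) and (Q3) we may take $\theta=e^{-\delta^2\alpha/2}$. For (Q2) this follows from $(1-p)^{\delta k}\le e^{-\delta(1-\delta)\alpha}$, and for (Q3) from Fact 1(b). By (A) and (1),
$$(n\theta)^j\le e^{-\delta^2\alpha j/4}\le n^{-25k}.$$
Each of the two properties concerns at most $n^k$ sets.

For (Q4), any given subset of $K$ is the trace with probability at most $(1-p)^\ell\le n^{-10}$, since $p\le1/2$. At most $t+\ell+1\le3n$ traces are bad, so we may take $\theta=3n^{-9}$. For (Q5), the expected trace size is $2\ell p\le h/2$, so Fact 1(b) allows $\theta=e^{-h/8}\le n^{-10}$. In both cases $(n\theta)^j\le n^{-7\ell}$ by (1), and there are at most $n^{2\ell}$ sets.

By the union bound, all five properties hold with probability $1-o(1)$. $\square$

### 4.2 Distinguishing all pairs

We first handle the pairs in which at least one set is large.

**Lemma 2.** *Let $f$ be an independent random feedback with $\mathbb P[f(X)=v]\le2^{-a}$ for all $v$ and all $X$ with $2\le|X|\le\alpha$. With probability $1-o(1)$, the sequence of Lemma 1 distinguishes all pairs $K_1\ne K_2$ with $\ell\le|K_1|\le k$ and $|K_2|\le k$.*

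*Proof.* Fix such a pair. Let $D=K_1\triangle K_2$, $A_i=Q_i\cap K_1$ and $B_i=Q_i\cap K_2$. Start with the queries that meet $D$. Discard those counted by (Q3) for $K_1$ or $K_2$, and those counted by (Q4) for $K_1$. Let $I$ be the set of remaining indices.

By (Q1), $|I|\ge(1-4\delta)w$. If $|D|\ge\delta k$, then (Q2) and $t\ge2w$ give $|I|\ge(2-4\delta)w$.

**Claim.** *The probability that $f(A_i)=f(B_i)$ for all $i\in I$ is at most $2^{-a|I|}$.*

*Proof of the Claim.* Consider the directed graph with arcs $A_i\to B_i$ for $i\in I$. The sets $A_i$ are pairwise different and have size at least 2. Also $A_i\ne B_i$, because $Q_i$ meets $D$.

This graph has no directed cycle. Indeed, a vertex on a cycle is both a tail and a head, so it is a subset of $K_1\cap K_2$. An arc of the cycle would then satisfy $A_i=Q_i\cap K_1\cap K_2=B_i$.

We can therefore reveal the values of $f$ so that the sets of size at most 1 come first and each $A_i$ comes after $B_i$. When $f(A_i)$ is revealed, it equals $f(B_i)$ with conditional probability at most $2^{-a}$. $\blacksquare$

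There are at most $(en/m)^m$ subsets of $N$ of size at most $m$. Hence there are at most $2^{(1+\delta+o(1))kL}$ pairs with $|D|<\delta k$. For each of them,
$$a|I|\ge(1-4\delta)(1+10\delta)kL\ge(1+5\delta)kL.$$
There are at most $2^{(2+o(1))kL}$ other pairs. For each of them,
$$a|I|\ge(2-4\delta)(1+10\delta)kL\ge(2+15\delta)kL.$$
The Claim and the union bound finish the proof. $\square$

The pairs of small sets cost only a lower-order number of additional queries.

**Lemma 3.** *Let $f$ be as in Lemma 2 and always admissible. Suppose that $a\le3h\log n$ or that $f$ is the uniform feedback. Then some fixed sequence of at most $(1+12\delta)\tau(a)$ queries distinguishes all pairs of different sets of size at most $k$, with probability $1-o(1)$.*

*Proof.* The sequence of Lemma 1 has length $\big(\frac{1+10\delta}{1-\delta}+o(1)\big)\tau(a)$, and $\frac{1+10\delta}{1-\delta}<1+12\delta$. By Lemma 2, it remains to consider pairs with $|K_1|,|K_2|<\ell$. For such a pair let $U=K_1\cup K_2$ and choose $x\in K_1\triangle K_2$.

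If $a\le3h\log n$, append the sequence of Fact 2 with $s=2\ell$. By (A), its length is
$$O\Big(\frac{k^2\log^3n}{\alpha^2}\Big)=\tau(a)\cdot O\Big(\frac{\log^4n}{\alpha}\Big)=o(\tau(a)).$$
One of its queries has traces $\{x\}$ and $\emptyset$ on the two sets. This query distinguishes them because $f$ is admissible.

Otherwise $f$ is uniform and $\beta\ge a>3h\log n$. Two given different sets receive the same value with probability at most $1/(2^\beta-1)\le2n^{-3h}$. There are at most $n^h$ sets of size at most $h$, so $f$ is injective on them with probability $1-o(1)$. By (Q1) and (Q5), some query contains $x$ and has a trace on $U$ of size at most $h$. This query distinguishes the pair. $\square$

*Proof of Theorem 2.* First let $\alpha\le k/2$. Apply Lemma 3 to the uniform feedback with $a=\min\{\beta,\gamma\delta^3\alpha/100\}$, and use Proposition 1(a). Any fixed $\delta$ gives the first bound. If $\beta=o(\alpha)$, then $a=\beta$ for large $n$, and $\delta\le\varepsilon/12$ gives the second bound.

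If $\alpha>k/2$, restrict $f$ to sets of size at most $\lfloor k/2\rfloor$. The restriction is a uniform feedback with this smaller capacity, and (A) still holds with $\gamma/2$ in place of $\gamma$. A query that distinguishes two sets under the restriction also does so under $f$. The bound changes by a constant factor. $\square$

## 5 Lower bound

In this section we assume (A) and let $\varepsilon$ and $b$ be as in Theorem 3. We now put
$$\delta=\frac{\varepsilon}{20},\qquad r=\Big\lceil\frac{8\ln n}{\delta^2}\Big\rceil,\qquad t=\lfloor(1-\varepsilon)\tau(b)\rfloor.$$
For large $n$ we have $t\le n$ and $r\le\alpha$. How large $n$ must be will never depend on the query sequence. For a function $\mu$ on $N$ we write $\mu(S)=\sum_{y\in S}\mu(y)$.

### 5.1 Choosing which queries to overfill

The first lemma distributes mass over the universe. Each query either contains total mass at least $s$, or has mass $m$ reserved for it alone.

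**Lemma 4.** *Let $(Q_i)_{i\in W}$ be a finite family of non-empty subsets of $N$, let $H=\sum_{i\in W}1/|Q_i|$, and let $s,m>0$. There are a function $\mu:N\to[0,\infty)$ and a partition $W=W_0\cup W_1$ such that:*

(a) *$\mu(Q_i)\ge s$ for all $i\in W_0$;*

(b) *$\mu(y)\ge m\sum_{i\in W_1:\,y\in Q_i}1/|Q_i|$ for all $y$;*

(c) *$\max_y\mu(y)\le mH$ and $\sum_y\mu(y)^2\le smH$.*

*Proof.* For $\lambda\in[0,1]^W$ define
$$\mu_\lambda(y)=m\sum_{i\in W:\,y\in Q_i}\frac{\lambda_i}{|Q_i|},\qquad \Phi(\lambda)=\frac12\sum_y\mu_\lambda(y)^2-sm\sum_{i\in W}\frac{\lambda_i}{|Q_i|}.$$
Let $\lambda$ minimize $\Phi$ on $[0,1]^W$, and put $\mu=\mu_\lambda$. We have
$$\frac{\partial\Phi}{\partial\lambda_i}=\frac{m}{|Q_i|}\big(\mu(Q_i)-s\big).$$
Therefore $\lambda_i<1$ implies $\mu(Q_i)\ge s$, and $\lambda_i>0$ implies $\mu(Q_i)\le s$.

Let $W_1=\{i:\lambda_i=1\}$ and $W_0=W\setminus W_1$. Parts (a), (b) and the first bound in (c) follow at once. Finally,
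$$\sum_y\mu(y)^2=m\sum_{i\in W}\frac{\lambda_i\,\mu(Q_i)}{|Q_i|}\le smH.\qquad\square$$

Next we turn this mass into probabilities $\nu(y)$ for a random hidden set. Informally, a collision in one query costs $b$ bits, and an element $y$ supplies about $\log(1/\nu(y))$ bits. The weight $c_i(y)$ below is the share of the cost of query $i$ that is charged to $y$.

**Lemma 5.** *Let $n$ be large and let $\mathcal Q$ be any sequence of $t$ queries. There exist an element $x$, a partition $W_0\cup W_1$ of $\{i:x\in Q_i\}$, a function $\nu:N\to(0,1/10]$, and functions $c_i:N\to[0,1/r]$ for $i\in W_1$, with $c_i=0$ outside $Q_i$, such that:*

- (W1) *$\nu(N)\le(1-\delta)k$;*
- (W2) *$\nu(Q_i)\ge(1+\delta)\alpha$ for all $i\in W_0$;*
- (W3) *$\sum_yc_i(y)\nu(y)=1+\delta$ for all $i\in W_1$;*
- (W4) *$b\sum_{i\in W_1}c_i(y)\le(1-\delta)\log\frac1{2\nu(y)}$ for all $y$.*

*Proof.* **Choice of $x$.** We have $\sum_x\sum_{i:\,x\in Q_i}1/|Q_i|\le t$. Choose $x$ so that $W=\{i:x\in Q_i\}$ satisfies
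$$H=\sum_{i\in W}\frac1{|Q_i|}\le\frac tn\le(1-20\delta)\frac{k^2L}{\alpha bn}. \tag{2}$$
Apply Lemma 4 with $s=(1+\delta)\alpha$ and $m=b/L$. By (A), (2) and the Cauchy–Schwarz inequality,
$$\max_y\mu(y)\le n^{-\gamma},\qquad\sum_y\mu(y)^2\le(1-19\delta)\frac{k^2}{n},\qquad\mu(N)\le(1-9\delta)k. \tag{3}$$

**Small queries.** Call $i\in W$ *small* if $|Q_i|<2rn/(\delta k)$. By (2) and $b\ge1$, at most $2rkL/(\delta\alpha)$ indices are small. Put
$$\sigma(y)=\frac{\delta k}{n}+2r\sum_{i\text{ small}:\ y\in Q_i}\frac1{|Q_i|}.$$
For every $i\in W$, small or not, we then have
$$|Q_i|\,\sigma(y)\ge2r\qquad\text{for all }y\in Q_i. \tag{4}$$
Since $r^2L=O(\log^3n)=o(\alpha)$,
$$\sigma(N)\le\delta k+\frac{4r^2kL}{\delta\alpha}=\delta k+o(k).$$
Also $\max_y\sigma(y)\le(1+2rL)n^{-\gamma}=o(1)$.

**Heavy elements.** Call $y$ *heavy* if $\mu(y)>Lk/n$. By (3), the total $\mu$-mass of the heavy elements is at most $\frac{n}{Lk}\sum_y\mu(y)^2\le k/L$. Let $\rho(y)=4/\gamma$ if $y$ is heavy, and $\rho(y)=1+3\delta$ otherwise. Define
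$$\nu(y)=\rho(y)\mu(y)+\sigma(y),\qquad c_i(y)=\frac{1+\delta}{|Q_i|\,\nu(y)}\quad(i\in W_1,\ y\in Q_i).$$

**Verification.** We have $\nu>0$ and $\max_y\nu(y)=o(1)$, and (4) gives $c_i(y)\le1/r$. Property (W2) follows from $\nu\ge\mu$, and (W3) holds by definition. Property (W1) follows from
$$\nu(N)\le(1+3\delta)(1-9\delta)k+\frac{4k}{\gamma L}+\delta k+o(k)\le(1-5\delta)k+o(k).$$

By Lemma 4(b), the left side of (W4) is at most $(1+\delta)L\mu(y)/\nu(y)$. Let $\phi(z)=z\log\frac1{2z}$. It suffices to prove
$$\phi(\nu(y))\ge\frac{1+\delta}{1-\delta}\,L\,\mu(y). \tag{5}$$
This is clear if $\mu(y)=0$. Otherwise, since $\phi$ is increasing on $(0,1/10]$,
$$\frac{\phi(\nu(y))}{\mu(y)}\ge\rho(y)\log\frac1{2\rho(y)\mu(y)}.$$
If $y$ is not heavy, the right side is at least $(1+3\delta)(L-\log(4L))$. This gives (5) for large $n$, because $1+3\delta>\frac{1+\delta}{1-\delta}$. If $y$ is heavy, then by (3) the right side is at least $\frac4\gamma\big(\gamma\log n-\log\frac8\gamma\big)\ge2L$, which also gives (5). $\square$

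### 5.2 Finding all collisions at once

We use Janson's inequality [11] in a weighted form, derived in the appendix.

**Fact 3.** *Let $\Xi$ be a random subset of a finite set, with elements included independently, each with probability $\pi>0$. Let $(S_j)$ be a finite non-empty family of non-empty subsets, with weights $z_j>0$. Put*
$$M=\sum_jz_j\pi^{|S_j|},\qquad\Delta=\sum_{(j,j'):\ S_j\cap S_{j'}\ne\emptyset}z_jz_{j'}\pi^{|S_j\cup S_{j'}|},$$
*where the second sum is over ordered pairs and includes $j=j'$. Then the probability that no $S_j$ is contained in $\Xi$ is at most $\exp(-M^2/\Delta)$.*

**Lemma 6.** *Let $f$ be as in Theorem 3 and let $n$ be large. Any fixed sequence $\mathcal Q$ of $t$ queries solves the problem under the Honest Adversary with probability at most $\exp(-n^5/4)$.*

*Proof.* Take $x$, $W_0$, $W_1$, $\nu$ and $c_i$ from Lemma 5.

**Candidate hidden sets.** Let $P$ be the distribution of a random set that contains each $y\in N$ independently with probability $\nu(y)$. Call a set $K$ *good* if

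1. $x\notin K$ and $|K|\le k-1$;
2. $|Q_i\cap K|\ge\alpha$ for all $i\in W_0$;
3. $c_i(K)\ge1$ for all $i\in W_1$.

By (W1) and Fact 1(b), condition 1 fails with probability at most $1/10+e^{-\delta^2k/2}$. By (W2) and Fact 1(a), condition 2 fails for a given $i$ with probability at most $e^{-\delta^2\alpha/4}\le n^{-2}$. By (W3) and Fact 1(a) applied to $r\,c_i(K)$, condition 3 fails for a given $i$ with probability at most $e^{-\delta^2r/4}\le n^{-2}$. Since $t\le n$, the good sets have total probability at least $1/2$.

**Collisions.** Condition on the values of $f$ on all sets that do not contain $x$. Consider the non-empty sets $T\subseteq N\setminus\{x\}$ with $|T|<\alpha$. The events $f(T\cup\{x\})=f(T)$ are now independent, and each has probability at least $\pi=2^{-b}$.

By discarding sets independently with suitable probabilities, we obtain a random family $\Xi$ with two properties. It contains each such $T$ independently with probability exactly $\pi$, and every $T\in\Xi$ satisfies $f(T\cup\{x\})=f(T)$.

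For a good set $K$ let
$$\mathcal T(K)=\{Q_i\cap K:\ i\in W_1,\ |Q_i\cap K|<\alpha\}.$$
Its members are non-empty by condition 3. If $\mathcal T(K)\subseteq\Xi$ for some good $K$, then $\mathcal Q$ fails by Proposition 1(b). In particular, we may assume that every family $\mathcal T(K)$ is non-empty.

Apply Fact 3 to the families $\mathcal T(K)$ for good $K$, with weights $z_K=P(K)\pi^{-|\mathcal T(K)|}$. Then $M\ge1/2$. Writing $u(K,K')=|\mathcal T(K)\cap\mathcal T(K')|$, we have
$$\Delta=\sum_{K,K'\text{ good}}P(K)P(K')\,\mathbf 1[u(K,K')\ge1]\,2^{b\,u(K,K')}.$$
It remains to show that $\Delta\le n^{-5}$.

**Bounding the overlaps.** Fix a good set $K$. For $R\subseteq W_1$ put $J(R)=\bigcup_{i\in R}(Q_i\cap K)$. Let $\mathcal R$ be the family of non-empty sets $R\subseteq W_1$ with $|J(R)|\ge\delta r|R|$.

**Claim.** *If $K'$ is good and $u(K,K')\ge1$, then some $R\in\mathcal R$ satisfies*
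$$J(R)\subseteq K'\qquad\text{and}\qquad 2^{b\,u(K,K')}\le\prod_{y\in J(R)}\frac1{2\nu(y)}.$$

*Proof of the Claim.* Let $S=\{i\in W_1:Q_i\cap K\subseteq K'\}$. Each common member of $\mathcal T(K)$ and $\mathcal T(K')$ equals $Q_i\cap K$ for some $i\in S$. Hence $|S|\ge u(K,K')\ge1$.

Start with $R=\emptyset$. While some $i\in S$ has $c_i(J(R))<1-\delta$, add one such $i$ to $R$. We have $c_i(Q_i\cap K)\ge1$ and $c_i\le1/r$, so each step adds more than $\delta r$ new elements to $J(R)$. At least one step is made. The process therefore ends with $R\in\mathcal R$, and $J(R)\subseteq K'$ because $R\subseteq S$.

At the end, $c_i(J(R))\ge1-\delta$ for every $i\in S$. By (W4),
$$(1-\delta)\,b|S|\le\sum_{y\in J(R)}b\sum_{i\in W_1}c_i(y)\le(1-\delta)\sum_{y\in J(R)}\log\frac1{2\nu(y)}.$$
Dividing by $1-\delta$ and exponentiating proves the Claim. $\blacksquare$

Under $P$, the event $J(R)\subseteq K'$ has probability $\prod_{y\in J(R)}\nu(y)$. The Claim therefore gives
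$$\sum_{K'\text{ good}}P(K')\,\mathbf 1[u(K,K')\ge1]\,2^{b\,u(K,K')}\le\sum_{R\in\mathcal R}2^{-|J(R)|}\le\sum_{j\ge1}\big(n2^{-\delta r}\big)^j\le n^{-5}.$$
Here we used $|W_1|\le n$ and $\delta r\ge160\ln n$. Summing over good $K$ with weights $P(K)$ gives $\Delta\le n^{-5}$, and Fact 3 completes the proof. $\square$

*Proof of Theorem 3.* A solution with fewer than $t$ queries can be padded with empty queries. There are $2^{nt}\le2^{n^2}$ sequences of length $t$. By Lemma 6, the probability that any of them is a solution is at most $2^{n^2}e^{-n^5/4}\le e^{-n^4}$. $\square$

*Proof of Theorem 1.* Apply Theorem 3 to the uniform feedback with $b=\beta$, and combine it with Theorem 2. $\square$

## 6 Good $(\alpha,\beta)$-feedbacks are fragile

*Proof of Theorem 4.* For all $v$ and all $X$ with $2\le|X|\le\alpha$,
$$\eta2^{-\beta}\le\mathbb P[g_\eta(X)=v]\le1-\eta/2.$$
The first statement is Theorem 3 with $b=\beta+\log(1/\eta)$.

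Now let $\beta$ and $\eta$ be constants. If $\alpha\le k/2$, apply Lemma 3 with the positive constant $a=-\log(1-\eta/2)$. By Proposition 1(a), $t_{\rm mal}(g_\eta)=O(k^2L/\alpha)$ with probability $1-o(1)$. If $\alpha>k/2$, first restrict the feedback to sets of size at most $\lfloor k/2\rfloor$, as in the proof of Theorem 2. $\square$

The counting feedback shows how large the effect can be.

**Corollary 1.** *Let $k=\lfloor\sqrt n\rfloor$, $\alpha=\lceil\sqrt k\rceil$ and $\beta=\lceil\log(\alpha+1)\rceil$, and let $g(X)=|X|$. Under the Honest Adversary:*

(a) *$g$ has query complexity $O(k\operatorname{polylog}k)$* [14];

(b) *almost all admissible $(\alpha,\beta)$-feedbacks have query complexity $(2+o(1))k^{3/2}$;*

(c) *for every constant $C>0$ and $\eta=n^{-C}$, the feedback $g_\eta$ has query complexity $\Omega(k^{3/2})$ with probability $1-o(1)$.*

*Proof.* Under the Honest Adversary, $g$ returns $\min\{|Q\cap K|,\alpha\}$. For these answers, [14, Theorem 1] gives a solution with $O((k/\alpha)^2\log^3n+k\operatorname{polylog}n)$ queries, which proves (a).

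Assumption (A) holds with $\gamma=1/4$. We have $L=(1+o(1))\log k$ and $\beta=(\frac12+o(1))\log k$. Parts (b) and (c) now follow from Theorems 1 and 4. $\square$

## 7 Discussion of results and open directions

**Other ranges of parameters.** Some restrictions in Theorem 1 are unavoidable. Since $n$ queries always suffice, the formula fails for $\beta=1$ when $k^2/\alpha\ge n$ and $k=o(n)$. It also fails for $\beta=\omega(\alpha\log n\log k)$ whenever the lower bound of [13] applies.

We have not determined the leading constant for $\alpha>k/2$ or for $\beta=\Theta(\alpha)$, nor the exact order for $\beta=\omega(\alpha)$. We do not know whether the condition $\alpha=\omega(\log^4n)$ can be weakened substantially.

**Other adversaries.** In the range of Theorem 1, the two adversaries are asymptotically equivalent for almost all feedbacks. How large can $t_{\rm mal}(f)/t_{\rm hon}(f)$ be for an exceptional feedback?

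**Smaller perturbations.** Theorem 4 gives a matching upper bound only for constant $\eta$ and $\beta$. It would be interesting to know for which feedbacks its dependence on $\log(1/\eta)$ is tight as $\eta\to0$.

**Efficient decoding.** Our upper bounds concern only the number of queries. Given oracle access to a typical feedback, can one use $O(\tau(\beta))$ queries and also decode in polynomial time?

## A Auxiliary tools

### A.1 Proof of Proposition 1

(a) The adversary cannot affect a query whose trace has size at most $\alpha$. A distinguishing query therefore gives different answers for the two sets.

(b) We show that $K$ and $K\cup\{x\}$ can produce the same answers. If $x\notin Q$, the two traces are equal and the adversary treats them alike. If $x\in Q$ and $|Q\cap K|\ge\alpha$, then any $\alpha$-element subset of $Q\cap K$ is a legal input to $f$ for both sets. In the remaining case both traces have size at most $\alpha$, and their values agree by assumption.

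(c) If $f(\{x\})=f(\emptyset)$, then $\{x\}$ and $\emptyset$ give the same answer to every query. If $f$ is admissible, the $n$ singleton queries solve the problem. $\square$

### A.2 Proof of Fact 3

When all weights equal 1, the statement is Janson's inequality [11], in which the indexed sets need not be distinct. For integer weights, repeat each $S_j$ exactly $z_j$ times. The event is unchanged, and the two sums become $M$ and $\Delta$. The ratio $M^2/\Delta$ does not change when all weights are multiplied by the same number, which covers rational weights. Real weights follow by continuity. $\square$
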